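# When are pseudo labels as good as true labels?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo label based semi-supervised learning trains each model on the predictions of the previous one. Its success is often attributed to the tolerance of neural networks to random label noise. This explanation has a gap, because the mistakes of a model are not random. We close the gap for data with $d$ isotropic nuisance dimensions and every rotation-symmetric learner, including SGD on fully connected networks of any depth. After a fixed fraction of the pseudo labels is randomized, the mistakes of an arbitrary teacher act like independent noise, as long as a batch contains at most $cd$ of them. For clustered data, suppose the learner has error about $D/n$, with exponential confidence, on $n$ true labels under uniform noise. If $D\le cd$, pseudo labeling reaches the supervised error bound from any teacher whose error is below a dimension-free constant. For general signals we obtain the convergence rate and sample complexity from tolerance to independent noise. We also show that the threshold $D\asymp d$ is optimal, and that too large a batch can prevent all improvement.

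## 1 Introduction

Labels are expensive and unlabeled inputs are cheap. Pseudo labeling (Lee, 2013) exploits this by letting a model, the teacher, label new inputs for another model, the student. The student often becomes more accurate than the teacher, although it is expressive enough to copy it.

### 1.1 The pseudo label algorithm

Min, Ge and Tai (2022) study a version in which some pseudo labels are replaced by random ones. We use their version, with independent replacements and a fresh batch in each round.

> **Algorithm 1.** Input: a learner $\mathcal A$, an initial model $f_0$, a rate $\rho\in(0,1)$, and batch sizes $N_1,\dots,N_I$. For $i=1,\dots,I$:
>
> 1. Draw $N_i$ fresh inputs and label them with $f_{i-1}$.
> 2. Replace each label, independently with probability $\rho$, by a uniformly random label.
> 3. Let $f_i$ be the output of $\mathcal A$ on this batch.

Min et al. argue that a learner which resists random labels will reach the supervised error bound. They note that wrong pseudo labels are not random labels, but their analysis charges both to the same noise budget. This step is not valid in general. We ask when tolerance to random labels does imply that the teacher's mistakes are corrected.

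### 1.2 Insight

A teacher with error $\gamma$ makes about $N\gamma$ mistakes on $N$ inputs. Step 2 gives every labeling positive probability, so a supervised guarantee can be transferred by a change of measure. In general this costs a factor $e^{O(N\gamma)}$. The resulting error bound is a constant multiple of $\gamma$, which shows no progress.

A rotation-symmetric learner performs equally well if the teacher is rotated at random. The cost is then governed by the overlap of two independently rotated copies of the teacher's error set. On clustered data the mean overlap is of order $\gamma^2$. We prove that the cost is $e^{O(1+N\gamma^2)}$ for every error set, until $N\gamma$ reaches order $d$. Beyond that scale the student can begin to locate the mistakes and learn them. Batches should therefore grow as the teacher improves, which is why iteration helps.

Our contributions are as follows.

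- We reduce learning from an arbitrary teacher to learning with independent label noise, for every symmetric learner (Theorem 5.1).
- On clustered data, we show that tolerance to *uniformly random labels alone* lets Algorithm 1 reach the supervised error bound (Theorem 5.2). The guarantee assumed of the learner does not involve pseudo labels.
- For arbitrary signal distributions, we give the batch size for a target convergence rate (Theorem 6.2).
- We verify the assumptions for deep networks trained by posterior sampling, and show that the restrictions on the learner and the batch size are needed (Section 7).

## 2 Related work

### 2.1 Theory of pseudo labeling

Oymak and Gulcu (2020) and Frei et al. (2022) analyze linear self-training on mixtures. The latter obtain nearly optimal error from a teacher with small constant error. Wei et al. (2021) and Lang et al. (2024) cover neural networks under expansion conditions, for students that are robust to input perturbations. Wu and Sahai (2024), Medvedev et al. (2025) and Wu et al. (2026) prove improvement over the teacher for particular linear or random feature students. These results either specify the student or assume properties of the model obtained from pseudo labels.

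Closest in spirit is co-training (Blum and Mitchell, 1998). There the teacher's mistakes are random noise because the student uses a second, conditionally independent view. Our student sees everything the teacher sees. We know of no earlier reduction to random label noise in this setting that covers arbitrary teachers of constant error.

### 2.2 Random labels and symmetry

Garg et al. (2021) use random labels to bound population error, and Min et al. build on that bound. Rosenfeld et al. (2020) use label randomization to certify robustness to label flips.

Averaging over the symmetries of a learner is a standard way to prove lower bounds (Ng, 2004; Li et al., 2021). So is the second moment method for mixtures (Ingster and Suslina, 2003). Kong and Valiant (2018) show that detecting a linear signal in an unknown direction takes order $\sqrt d$ samples. We apply these ideas to the teacher's mistakes, so that a lower bound for learning them becomes an upper bound on the student's error. To handle arbitrary error sets we use hypercontractivity on the orthogonal group, due to Ellis et al. (2024).

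## 3 Preliminary

### 3.1 Notation

There are $k\ge2$ classes. An input is $X=(U,Z)$, where the signal $U$ has any distribution and the nuisance $Z$ is independent of $U$ and uniform on $S^{d-1}$, with $d\ge3$. The target $f^*$ depends only on $U$. All maps are assumed measurable, and
$$\mathcal E(f)=\Pr[f(X)\ne f^*(U)].$$

Isotropic Gaussian nuisance is covered by including its norm in $U$. Thus the model includes multi-index models, and Gaussian mixtures with a common covariance after whitening. For mixtures, $f^*$ is the Bayes rule and $\mathcal E$ bounds the excess risk. We call the data *$\pi$-clustered* if $U$ takes finitely many values, each with probability at least $\pi$. Such data are mixtures of spheres. Gaussian mixtures have continuous $U$ and are treated in Section 6.

For a classifier $g$, let $P_g$ be the law of $(X,Y)$ where $Y=g(X)$ with probability $1-\rho$ and $Y$ is uniform otherwise. Define $\bar P_g$ in the same way with $g(U,Z')$ in place of $g(X)$, where $Z'$ is an independent copy of $Z$. Under $\bar P_g$ the teacher's mistakes have become independent noise whose law depends only on the signal. Put
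$$P_*=P_{f^*},\qquad \alpha=\rho/k,\qquad M=\alpha d/400 .$$
The number $M$ will limit the expected number of teacher mistakes in a batch.

A matrix $R\in O(d)$ acts by $R(u,z)=(u,Rz)$. A random $R$ is always Haar distributed.

### 3.2 Overlap under a random rotation

Up to constants, the next lemma follows from the level inequalities of Ellis et al. (2024). Appendix A gives a direct proof.

**Lemma 3.1.** *Let $\varphi$ be a spherical harmonic of degree at least 2. Let $\ell\ge2$ be an integer, and let $B\subset O(d)$ have measure at least $e^{-\ell}$. Then*
$$\big|\mathbb E[\langle\varphi,\varphi\circ R\rangle\mid R\in B]\big|\le\frac{17\ell}{d}\|\varphi\|_2^2 .$$

Let $w$ be a nonzero square-integrable $\mathbb R^k$-valued function of $X$, and put $W(R)=\langle w,w\circ R\rangle$. Expand each $w_y(u,\cdot)$ in spherical harmonics. Write $v=\|w\|_2^2$, and let $v_0,v_1$ be the squared norms of the parts of degree 0 and 1. Rotations preserve degrees, so
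$$W=v_0+W_1+W_2,$$
where $W_1$ comes from degree 1 and $W_2$ from all higher degrees. Both have mean zero.

The degree one part has the form $\sqrt d\,\langle a_y(u),z\rangle$. Hence $W_1=\mathbb E_U\sum_y a_y^\top Ra_y$. This is $v_1$ times an average of variables each distributed as a coordinate $Z_1$ of $Z$. Jensen's inequality and $\mathbb Ee^{xZ_1}\le e^{x^2/(2d)}$ give
$$\mathbb Ee^{2\lambda W_1}\le e^{2\lambda^2v_1^2/d}.$$

Summing Lemma 3.1 over degrees and coordinates, and integrating over $u$, gives $|\mathbb E[W_2\mid B]|\le17\ell v/d$. Put $T=dW_2/(17v)$. Neither $\{T>\ell\}$ nor $\{T<-\ell\}$ can have measure at least $e^{-\ell}$, since it could then serve as $B$. Therefore $\Pr[|T|>x]\le e^{2-x}$ for all $x\ge0$, and $\mathbb E|T|^j\le e^2j!$. As $\mathbb ET=0$,
$$\mathbb Ee^{xT}\le1+e^2\sum_{j\ge2}x^j\le e^{15x^2}\qquad(0\le x\le1/2).$$
Take $x=34\lambda v/d$, and combine the bounds for $W_1$ and $W_2$ by Cauchy–Schwarz. Since $7.5\cdot34^2<100^2$, this proves the following.

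**Lemma 3.2.** *If $\lambda\ge0$ and $\lambda v\le d/100$, then*
$$\log\mathbb Ee^{\lambda W}\le\lambda v_0+\frac{\lambda^2v_1^2}{d}+\Big(\frac{100\lambda v}{d}\Big)^2 .$$

### 3.3 General assumptions

The learner $\mathcal A$ is any possibly randomized map from labeled samples to classifiers.

**Assumption 3.3 (symmetry).** For every sample $S$ and every $R\in O(d)$, applying $R$ to all inputs in $S$ leaves the law of $\mathcal E(\mathcal A(S))$ unchanged.

This holds for gradient descent and SGD, with momentum or weight decay, on any network that reads its input through a dense layer with i.i.d. centered Gaussian initialization. Indeed, rotating the inputs and the initial first-layer weights together rotates the whole trajectory. Depth, width, activation and loss are arbitrary.

**Assumption 3.4 (random labels).** There are $\varepsilon,D\ge0$ and $K\ge1$ such that, for all $n\ge1$ and $t>0$,
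$$\Pr_{S\sim P_*^n}\Big[\mathcal E(\mathcal A(S))>\varepsilon+\frac{D+Kt}{n}\Big]\le e^{-t}.\tag{1}$$

This is the usual form of a guarantee under uniform label noise, with $D$ an effective complexity. It concerns one distribution and one noise rate. It does not prevent the learner from interpolating its training set.

## 4 Supervised learning

As in Min et al., the benchmark is the same learner trained on true labels, some of which are randomized. Fix a confidence parameter $t>0$ and write
$$\bar D=D+K(2t+1),\qquad \mathcal E^*(n)=\varepsilon+\bar D/n .$$
Thus $\mathcal E^*(n)$ is the supervised bound (1) at confidence parameter $2t+1$.

A broad family of learners satisfies (1). The following argument is standard for fractional posteriors (see Bhattacharya et al., 2019). Let $\Pi$ be a prior on classifiers, and let $\Lambda_f$ be the likelihood ratio of $P_f^n$ to $P_*^n$. The *Gibbs learner* samples from the law proportional to $\Lambda_f^{1/2}\,\Pi(df)$. The factor involving $f^*$ cancels in the normalization.

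Put $\kappa=(\sqrt{1-\rho+\alpha}-\sqrt\alpha)^2$. Under $P_*^n$,
$$\mathbb E\Lambda_f^{1/2}=(1-\kappa\mathcal E(f))^n,\qquad \mathbb E\Lambda_f^{-1/2}\le(1+\mathcal E(f)/\sqrt\alpha)^n .$$
Suppose $G=\{f:\mathcal E(f)\le\varepsilon_0\}$ has prior mass at least $e^{-D_0}$. Let $H=\int\Lambda_f^{1/2}d\Pi$, and let $H_\eta$ be the same integral over $\{\mathcal E(f)>\eta\}$. Then $\mathbb EH_\eta\le e^{-\kappa n\eta}$. Restricting $H$ to $G$ and using Jensen's inequality gives $\mathbb EH^{-1}\le e^{D_0+n\varepsilon_0/\sqrt\alpha}$. The output therefore has error above $\eta$ with probability
$$\mathbb E\frac{H_\eta}{H}\le\mathbb E\sqrt{\frac{H_\eta}{H}}\le\exp\Big(\frac{D_0+n\varepsilon_0/\sqrt\alpha-\kappa n\eta}{2}\Big).$$
We have proved the following.

**Proposition 4.1.** *If $\Pi(\mathcal E\le\varepsilon_0)\ge e^{-D_0}$, the Gibbs learner satisfies Assumption 3.4 with $\varepsilon=\varepsilon_0/(\kappa\sqrt\alpha)$, $D=D_0/\kappa$ and $K=2/\kappa$.*

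## 5 Effectiveness analysis

We first compare one round of Algorithm 1 with training under independent noise. We then iterate the comparison.

### 5.1 Teacher mistakes as random noise

Fix any teacher $g$ and a batch size $N$. Define
$$e(u)=\Pr[g(u,Z)\ne f^*(u)],\qquad\gamma=\mathbb Ee(U)=\mathcal E(g),\qquad\beta=\mathbb Ee(U)^2 .$$
The number $\beta\le\gamma$ is the probability that two independently rotated copies of $g$ both err on the same input. Put $\theta=N\gamma/M$ and $s=N\beta/\alpha$, and assume $\theta\le1$.

Let $\widetilde P=\mathbb E_RP_{g\circ R}^N$. This is the law of a pseudo labeled batch after one common random rotation of its inputs. By Assumption 3.3, the student's error has the same law under $P_g^N$ and $\widetilde P$.

Let $Q$ be either $\bar P_g$ or $P_*$. Write $p_y(x)$, $p_y^*(u)$ and $q_y(u)$ for the conditional label probabilities under $P_g$, $P_*$ and $Q$. Step 2 of the algorithm ensures $q_y\ge\alpha$. Set
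$$w_y=(p_y-q_y)/\sqrt{q_y}.$$
For any two rotations,
$$\mathbb E_X\sum_y\frac{p_y(RX)\,p_y(R'X)}{q_y(U)}=1+\langle w\circ R,w\circ R'\rangle\ge0 .$$
Expanding the square of the likelihood ratio and using invariance of Haar measure gives
$$1+\chi^2(\widetilde P\,\|\,Q^N)=\mathbb E(1+W)^N\le\mathbb Ee^{NW}.\tag{2}$$

We now bound the three norms in Lemma 3.2. For fixed $u$, the function $p_y-p_y^*$ is bounded by one in absolute value. It is supported on a set of measure $e_y(u)\le e(u)$, where $\sum_ye_y(u)=2e(u)$. Replacing $p_y^*$ by the conditional mean of $p_y$ given $U$ can only reduce its $L^2$ distance from $p_y$. So for either choice of $Q$,
$$v\le2\gamma/\alpha .$$
For $Q=\bar P_g$ we have $v_0=0$. For $Q=P_*$ we have $v_0\le\mathbb E\sum_ye_y^2/\alpha\le2\beta/\alpha$.

The degree one part of $w_y$ equals that of $(p_y-p_y^*)/\sqrt{q_y}$. A linear function of unit $L^2$ norm on the sphere has fourth moment at most 3. By Hölder's inequality, its inner product with $p_y-p_y^*$ is at most $3^{1/4}e_y^{3/4}$. Hence
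$$v_1\le\frac{2\sqrt3}{\alpha}\,\mathbb Ee(U)^{3/2}\le\frac{2\sqrt3}{\alpha}\sqrt{\gamma\beta}.$$
For $\lambda\in\{N,2N\}$ it follows that $100\lambda v/d\le\theta$ and $\lambda^2v_1^2/d\le0.12\,\theta s$. Lemma 3.2 yields
$$\log\mathbb Ee^{\lambda W}\le\lambda v_0+\theta s+\theta^2.\tag{3}$$

When $Q=P_*$ we can say more. The function $w_y(u,\cdot)$ is nonpositive if $y=f^*(u)$ and nonnegative otherwise, so $W\ge0$. Also $N\,\mathbb EW=Nv_0\le2s$. Use $e^x-1\le\sqrt x\,e^x$ in (2), followed by Cauchy–Schwarz and (3):
$$\chi^2(\widetilde P\,\|\,P_*^N)\le(N\,\mathbb EW)^{1/2}(\mathbb Ee^{2NW})^{1/2}\le\sqrt{2s}\,e^{(1+5s)/2}.$$
For $s\le1/16$ this is at most $3\sqrt s$, and total variation distance is at most $\frac12\sqrt{\chi^2}$. For larger $s$ we have $2s^{1/4}\ge1$. Together with (2) and (3), this proves the reduction.

**Theorem 5.1 (Reduction to random noise).** *For every teacher $g$ with $N\mathcal E(g)\le M$,*
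$$1+\chi^2(\widetilde P\,\|\,\bar P_g^N)\le e^{\theta^2+\theta s},\qquad 1+\chi^2(\widetilde P\,\|\,P_*^N)\le e^{1+3s},$$
$$\mathrm{TV}(\widetilde P,P_*^N)\le2s^{1/4}.$$
*Under Assumption 3.3, the student's error has the same law on a pseudo labeled batch as on a sample from $\widetilde P$.*

No regularity of the teacher is required. For fixed $\alpha$, the first bound also shows that $o(\sqrt d)$ teacher mistakes cannot be distinguished from independent noise by any rotation-invariant test.

### 5.2 Reaching the supervised error

For any event $B$, Cauchy–Schwarz gives
$$\widetilde P(B)^2\le\big(1+\chi^2(\widetilde P\,\|\,Q^N)\big)\,Q^N(B).\tag{4}$$
The event may also depend on the learner's internal randomness. Take $Q=P_*$ and use (1) at confidence parameter $2t+1+3s$. If $N\gamma\le M$, then with probability at least $1-e^{-t}$ the student $f$ satisfies
$$\mathcal E(f)\le\mathcal E^*(N)+3K\beta/\alpha.\tag{5}$$
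This holds for every signal distribution. On $\pi$-clustered data, $e(u)\le\gamma/\pi$, so $\beta\le\gamma^2/\pi$. The teacher's error then enters (5) only through its square.

Suppose that $\bar D\le M/4$, and choose
$$N_i=2^{i-1}\Big\lceil\frac{24KM}{\alpha\pi}\Big\rceil,\qquad \varepsilon N_I\le\frac M8,\qquad\mathcal E(f_0)\le\frac{\alpha\pi}{25K}.\tag{6}$$
We claim that $N_i\mathcal E(f_{i-1})\le M$ as long as (5) has held in all earlier rounds. For $i=1$ this follows from $N_1\le25KM/(\alpha\pi)$.

Suppose the claim holds for $i$. The next batch is independent of $f_{i-1}$, so (5) applies conditionally. Except with probability $e^{-t}$,
$$N_i\mathcal E(f_i)\le\varepsilon N_i+\bar D+\frac{3KM^2}{\alpha\pi N_i}\le\frac M8+\frac M4+\frac M8=\frac M2.\tag{7}$$
Since $N_{i+1}=2N_i$, the claim holds for $i+1$.

The claim also gives $3K\mathcal E(f_{i-1})/(\alpha\pi)\le2^{-i-2}$. Thus (5) becomes
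$$\mathcal E(f_i)\le\mathcal E^*(N_i)+2^{-i-2}\mathcal E(f_{i-1}).$$
Induction, using $\mathcal E^*(N_{i-1})\le2\mathcal E^*(N_i)$, gives (8) below. Finally, whenever the claim holds in round $i$, we have $s\le M^2/(\alpha\pi N_i)$, and the total variation bound of Theorem 5.1 applies conditionally on $f_{i-1}$. We have proved our main result.

**Theorem 5.2 (Effectiveness).** *Let the data be $\pi$-clustered. Suppose Assumptions 3.3 and 3.4 hold and $\bar D\le\alpha d/1600$. Run Algorithm 1 with any $f_0$ and $I$ satisfying (6), and with the batch sizes given there. With probability at least $1-Ie^{-t}$, for all $1\le i\le I$,*
$$\mathcal E(f_i)\le(1+2^{-i})\,\mathcal E^*(N_i)+2^{-i^2/2}\,\mathcal E(f_0).\tag{8}$$
*Moreover, the law of $\mathcal E(f_i)$ is within total variation distance*
$$2\Big(\frac{M^2}{\alpha\pi N_i}\Big)^{1/4}+ie^{-t}$$
*of the law of the supervised error $\mathcal E(\mathcal A(S))$, where $S\sim P_*^{N_i}$.*

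The first $i$ rounds use fewer than $2N_i$ unlabeled inputs. The permitted initial error does not depend on $d$ or $D$. By (1), $\lceil50K(D+Kt)/(\alpha\pi)\rceil$ true labels produce a suitable $f_0$ with probability at least $1-e^{-t}$, and no further labels are needed.

**Remark 5.3.** If $D\le M/8$ and $d$ is large, $t$ can be of order $\alpha d/K$. For $\varepsilon=0$ the theorem then covers exponentially many rounds. Its last assertion compares the actual errors, so it remains informative when (1) is loose. For $\varepsilon>0$, the last permitted round has $N_I>M/(16\varepsilon)$, and (7) gives $\mathcal E(f_I)<8\varepsilon$.

## 6 Sample complexity and convergence rate

We now allow any signal distribution. Uniform noise is no longer a sufficient test of the learner. If $U$ is uniform on an interval and $f^*$ is a threshold, a shifted threshold is an equally plausible target, and a learner of thresholds will learn it. We therefore require tolerance to independent noise whose law may depend on the signal.

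**Assumption 6.1.** For some $\gamma_0\in(0,1]$ with $\gamma_0\ge2\varepsilon$, inequality (1) holds with $\bar P_g$ in place of $P_*$ whenever $\mathcal E(g)\le\gamma_0$.

This assumption involves no mistakes that depend on $Z$. Apply (4) with $Q=\bar P_g$, and use (1) at confidence parameter $2t+1+\theta s$. If $\mathcal E(g)\le\gamma_0$ and $\theta\le1$, then with probability at least $1-e^{-t}$,
$$\mathcal E(f)\le\varepsilon+\bar D/N+K\theta\beta/\alpha.\tag{9}$$

Let $\tau\le1/2$ be a target rate with $\tau^2\ge9K\bar D/(\alpha M)$. Define
$$\gamma_i=\varepsilon+\tau\gamma_{i-1},\qquad N_i=\Big\lceil\frac{3\bar D}{\tau\gamma_{i-1}}\Big\rceil.\tag{10}$$
By induction, $\gamma_i\le\gamma_0$ and $\gamma_i\le2\varepsilon+\tau^i\gamma_0$.

Suppose $\mathcal E(f_{i-1})\le\gamma_{i-1}$. Since $N_i\le6\bar D/(\tau\gamma_{i-1})$, in round $i$ we have
$$\theta\le\frac{6\bar D}{\tau M}\le\frac{2\alpha\tau}{3K}\le1 .$$
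Also $\beta\le\gamma_{i-1}$. The right side of (9) is therefore at most $\varepsilon+\frac13\tau\gamma_{i-1}+\frac23\tau\gamma_{i-1}=\gamma_i$. A union bound over the rounds proves the following.

**Theorem 6.2 (Sample complexity and convergence rate).** *Let the signal distribution be arbitrary, and let Assumptions 3.3 and 6.1 hold. Suppose*
$$\frac{60}{\alpha}\sqrt{\frac{K\bar D}{d}}\le\tau\le\frac12 .$$
*Run Algorithm 1 with the batch sizes (10), from any $f_0$ with $\mathcal E(f_0)\le\gamma_0$. With probability at least $1-Ie^{-t}$,*
$$\mathcal E(f_i)\le2\varepsilon+\tau^i\gamma_0\qquad\text{for all }i\le I.$$

Thus the learner corrects systematic mistakes up to the full level $\gamma_0$ at which it tolerates independent ones. With $\tau=1/2$, error $2\varepsilon+\eta$ requires $O(\bar D/\eta)$ unlabeled inputs in total. This is the order of the number of labels that the supervised bound requires for error $\varepsilon+\eta$.

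Guarantees with the square root rate used by Min et al. also fit Assumption 6.1, since $c\sqrt{(1+t)/n}\le\eta+c^2(1+t)/(4\eta n)$ for every $\eta>0$. For fixed $c$, $\alpha$ and $t$, this adds only $O(d^{-1/2})$ to the final error.

## 7 Examples and tightness

### 7.1 Deep networks

Take $\pi$-clustered data with $J$ arbitrarily labeled clusters. Embed the inputs as $(\Delta\mathbf e_U,\sqrt d\,Z)\in\mathbb R^{J+d}$, where $\mathbf e_1,\dots,\mathbf e_J$ are the coordinate vectors. Each nuisance coordinate has variance one.

Consider networks $x\mapsto h(Vx)$. The matrix $V$ has $m$ rows and i.i.d. $N(0,1/d)$ entries. The rest of the network, $h:\mathbb R^m\to\{1,\dots,k\}$, has an independent prior that does not depend on $d$. The Gibbs learner for this prior is symmetric.

Assume that, with positive prior probability, every decision region of $h$ contains balls of every radius. This holds for ReLU networks of any depth with Gaussian weights and all widths at least $k$. To see it, take weights near those which copy the positive parts of the first $k$ coordinates to the output. The margin for class $y$ then grows linearly along the $y$th axis, while the Lipschitz constant is bounded.

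Fix $\varepsilon_0>0$, and choose $L$ with $\Pr[\|N(0,I_m)\|>L]\le\varepsilon_0/2$. Considering rational centers shows that there are fixed points $c_y$ such that, with some probability $b_0>0$, $h$ equals $y$ on the ball of radius $L+1$ about $c_y$ for every $y$. Let $C_0=\max_y\|c_y\|$.

The vectors $a_u=\Delta V\mathbf e_u$ are independent with law $N(0,\Delta^2I_m/d)$. If $d\ge2m\Delta^2$, shifting the Gaussian density and using symmetry of the ball gives
$$\Pr[\|a_u-c_{f^*(u)}\|\le1]\ge e^{-dC_0^2/(2\Delta^2)}\Pr[\|a_u\|\le1]\ge\tfrac12e^{-dC_0^2/(2\Delta^2)}.$$
For each fixed $z$, the last $d$ columns of $V$ contribute an $N(0,I_m)$ vector. On the events above, the error averaged over those columns is therefore at most $\varepsilon_0/2$. By Markov's inequality,
$$\Pi(\mathcal E\le\varepsilon_0)\ge b_0\,2^{-J-1}e^{-JdC_0^2/(2\Delta^2)} .$$

Take $\varepsilon_0=\kappa\sqrt\alpha\,\varepsilon$. Proposition 4.1 gives $K=2/\kappa$ and $D\le JdC_0^2/(2\kappa\Delta^2)+O(1)$. If $\varepsilon\le\alpha\pi\kappa/400$, the largest $I$ permitted by (6) lies between 1 and $\log_2(1/\varepsilon)$. Set $t=\log(I/\delta)$. Choosing first $\Delta$ and then $d$ large ensures $\bar D\le M/4$, so Remark 5.3 gives the following.

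**Corollary 7.1.** *Fix the prior on $h$ and the parameters $J,\pi,k,\rho$. Let $\delta\in(0,1)$ and $0<\varepsilon\le\alpha\pi\kappa/400$. For every sufficiently large constant $\Delta$ and all sufficiently large $d$, Algorithm 1 with the Gibbs learner turns any teacher of error at most $\alpha\pi\kappa/50$ into a network of error at most $8\varepsilon$, with probability at least $1-\delta$. It uses at most $\log_2(1/\varepsilon)$ rounds and $d/\varepsilon$ unlabeled inputs.*

The permitted teacher error is independent of depth, width, dimension and $\varepsilon$. No augmentation or consistency regularizer is used.

### 7.2 Tightness

Let the labels be $\pm1$, let $U$ be uniform on $\{\pm1\}$, and take $f^*(u)=u$ and $\rho=1/2$. Fix $\gamma\in(0,1/2]$. For $\omega\in S^{d-1}$, let $g_\omega$ differ from $f^*$ exactly when $Z$ lies in the cap of measure $\gamma$ centered at $\omega$.

On a sample of size $n$, define the *gain* of $g_\omega$ as the number of training mistakes of $f^*$ minus that of $g_\omega$. The *cap rule* returns some $g_\omega$ with gain at least $\gamma n/4$ if one exists, and returns $f^*$ otherwise. This rule is symmetric.

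Under $P_*^n$, condition on the inputs. Each gain is a sum of independent signs $\xi$ with $\Pr[\xi=1]=1/4$, so that $\mathbb E3^\xi=1$. By Sauer's lemma, caps cut out at most $(en/(d+1))^{d+1}$ subsets when $n\ge d+1$. The rule therefore fails to return $f^*$ with probability at most
$$\Big(\frac{en}{d+1}\Big)^{d+1}3^{-\gamma n/4}\le e^{-\gamma n/8}\qquad\text{for }n\ge n_*:=\frac{Cd\log(1/\gamma)}{\gamma},$$
where $C$ is a large absolute constant. Its error is either 0 or $\gamma$. So for $n\ge n_*$ it satisfies (1) with $\varepsilon=D=0$ and $K=8$.

Under $P_{g_\omega}^n$, each example contributes $1$, $-1$ or $0$ to the gain of $g_\omega$, with probabilities $3\gamma/4$, $\gamma/4$ and $1-\gamma$. Markov's inequality applied to $(3/4)^{\text{gain}}$ shows that the rule returns $f^*$ with probability at most
$$(4/3)^{\gamma n/4}(1-5\gamma/48)^n\le e^{-\gamma n/32}.$$

We obtain three learners, each using the cap rule for $n\ge n_*$. The first returns $f^*$ when $n<n_*$. The second returns a random $g_\omega$ when $n<n_*$, and so satisfies (1) with $D=\gamma n_*$. The third acts like the second but uses only one fixed $\omega$. It needs no union bound over caps, so we may take $n_*=D/\gamma$ for any $D>0$. In order, these learners prove the three parts of the next theorem.

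**Theorem 7.2.** *On this distribution, for every $\gamma\in(0,1/2]$, there are an initial model of error $\gamma$ and learners satisfying Assumption 3.4 with $\varepsilon=0$ and $K=8$, as follows.*

1. *A symmetric learner with $D=0$ has $\mathcal E(f_1)=\gamma$ with probability at least $1-e^{-\gamma N_1/32}$ whenever $N_1\ge Cd\log(1/\gamma)/\gamma$.*
2. *A symmetric learner with $D=Cd\log(1/\gamma)$ keeps error $\gamma$ for $I$ rounds with probability at least $1-Ie^{-D/32}$, for every choice of batch sizes.*
3. *Without symmetry, the conclusion of part 2 can hold for any $D>0$, in every dimension.*

By part 2, the condition $D=O(d)$ in Theorem 5.2 is optimal up to a constant for any fixed initial error. By part 1, the limit on the batch size is optimal up to the factor $\log(1/\gamma)$. Part 1 also shows that tolerance to random labels does not imply the conclusion of Min et al. that one round suffices as $N\to\infty$. The same learner succeeds with growing batches and fails with one very large batch.

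## 8 Conclusion and future work

For symmetric learners, tolerance to independent label noise implies correction of systematic mistakes. The implication holds when the learner's effective complexity is at most a small multiple of the nuisance dimension, and it can fail at a large multiple. The random relabeling step, which Min et al. introduced for the purpose of analysis, is what makes the comparison possible.

Our results require exactly isotropic nuisance and fresh batches. For networks trained by SGD, symmetry is automatic but tolerance to random labels remains an assumption. It would be valuable to treat anisotropic nuisance, convolutional learners, and repeated use of one unlabeled set.

## Appendix A: Proof of Lemma 3.1

We follow the idea of Ellis et al. of coupling a rotation with a Gaussian matrix. For spherical harmonics, the polar decomposition makes the argument short. We use two standard facts.

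- Spherical harmonics of degree $j$ are isometric, as a representation of $O(d)$, to the space $\mathcal H_j$ of traceless symmetric $j$-tensors. For $d\ge3$ its complexification is irreducible, and $\dim\mathcal H_j\ge\binom{j+d-2}{d-2}$.
- A polynomial $\Phi$ of degree $j$ in independent Gaussians satisfies $\|\Phi\|_r\le(r-1)^{j/2}\|\Phi\|_2$ for $r\ge2$ (Janson, 1997, Chapter 5).

By the first fact, it suffices to consider $F(R)=\langle a,R^{\otimes j}a\rangle$ for a unit vector $a\in\mathcal H_j$. Since $|F|\le1$, we may assume $17\ell\le d$.

Let $G$ be a $d\times d$ standard Gaussian matrix, and put $\Phi=\langle a,G^{\otimes j}a\rangle$. Expand $\mathbb E\Phi^2$ by Wick's formula. A pairing that joins two factors in the same copy of $\Phi$ takes a trace of $a$ and contributes zero. Each of the other $j!$ pairings contributes one. Hence $\mathbb E\Phi^2=j!$.

Write $G=R\Sigma$, where $\Sigma=(G^\top G)^{1/2}$. Then $R$ is Haar distributed and independent of $\Sigma$, whose law is invariant under orthogonal conjugation. By Schur's lemma, the compression of $\mathbb E\Sigma^{\otimes j}$ to $\mathcal H_j$ is a scalar $\lambda_j$. Therefore
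$$\mathbb E[\Phi\mid R]=\lambda_jF(R).$$
Evaluate this scalar on the unit traceless tensor $\big((\mathbf e_1+\mathrm i\mathbf e_2)/\sqrt2\big)^{\otimes j}$. Jensen's inequality gives
$$\lambda_j=\mathbb E\Big(\frac{\Sigma_{11}+\Sigma_{22}}2\Big)^j\ge\Big(\frac{\mathbb E\operatorname{tr}\Sigma}{d}\Big)^j .$$
We have $\mathbb E\operatorname{tr}\Sigma^2=d^2$ and $\mathbb E\operatorname{tr}\Sigma^4=d^2(2d+1)\le3d^3$. Hölder's inequality gives $d^2\le(\mathbb E\operatorname{tr}\Sigma)^{2/3}(3d^3)^{1/3}$, so $\lambda_j\ge(d/3)^{j/2}$. Conditional expectation contracts $L^r$, and thus
$$\|F\|_r\le(3rj/d)^{j/2}\qquad(r\ge2).$$

By Hölder's inequality, $|\mathbb E[F\mid B]|\le e^{\ell/r}\|F\|_r$. If $2\le j\le\ell$, take $r=2\ell/j$ to obtain
$$|\mathbb E[F\mid B]|\le(6e\ell/d)^{j/2}\le17\ell/d .$$
If $j>\ell$, then $\dim\mathcal H_j\ge\binom{\ell+d-2}{\ell}\ge(d/\ell)^\ell$. Schur orthogonality gives $\|F\|_2^2=1/\dim\mathcal H_j$. Taking $r=2$,
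$$|\mathbb E[F\mid B]|\le(e\ell/d)^{\ell/2}\le17\ell/d .\qquad\blacksquare$$
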